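# A Short Proof of Hassin's Existence Theorem for Circulations with Gains

Claude

*Autonomous unpublished manuscript*

Hassin showed that a network with gains, in which no lower bound exceeds the corresponding upper bound, has a feasible circulation exactly when a family of inequalities indexed by its trees is satisfied. This paper proves the theorem from first principles by two least-squares choices: a flow of least imbalance, and then a shortest potential that fits this flow. The first choice also yields Hassin's theorems for two commodities (with finite bounds, normalized as in his paper) and for disjoint set constraints.

## I. INTRODUCTION

In the ordinary circulation model, the flow on each arc lies between two bounds and is conserved at each node. Hoffman [3] proved that such a flow exists unless the lower bounds force more into some set of nodes than the upper bounds let out. Hassin [2] found corresponding conditions for three wider models:

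(1) *Flow with gains*, where each arc multiplies the flow that it carries.

(2) *Two-commodity circulations*, where two flows are bounded both separately and jointly.

(3) *Flow with disjoint set constraints*, where the bounds apply to totals over groups of arcs.

The theorem for gains is the main subject here. A separation argument shows that an infeasible network violates an inequality given by some vector of node potentials. The difficulty is to show that the potentials can be taken to follow the multipliers along a single tree and to vanish elsewhere. For the related role of connected node sets in networks without gains, see [5].

Hassin obtains potentials from the dual of an auxiliary linear program. He then sends flow around cycles to reach a forest, and modifies the program repeatedly to discard all components but one. The shortest alternative that I know goes through Rockafellar's theorem on elementary vectors ([10], [11, Theorem 22.6]; see also Minty [7]). Written out in full, that derivation has three parts. One separates a subspace from a box, decomposes the separating vector into vectors of minimal support and consistent signs (an induction, given in [8]), and shows that these vectors come from trees.

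The proof below performs the separation by taking one partial derivative, and replaces the other two parts by a single observation. Once a flow of least imbalance and one of its unbalanced nodes are fixed, a system of sign conditions guarantees that a potential violates the inequality. *The shortest solution of this system is already carried by a tree.* No duality theorem, decomposition, rank argument, or analysis of cycles is needed.

Both tools have precedents. The use of a least-squares residual as a certificate is a standard approach to Farkas' lemma [1]. Schrijver [12, Theorem 11.2] proves Hoffman's theorem starting from a flow of least total imbalance, and McCormick [6] studies least infeasible flows under various measures. Rescaling the potentials on one side of a cut is the usual dual step in algorithms for networks with gains [4, 9]. My contribution is only their combination into a direct proof of the tree condition.

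Section II fixes the notation, and Sec. III contains the proof. In Secs. IV and V I derive the theorems for the other two models, for which the standard separation argument suffices. No cited result is used in any proof.

## II. NOTATION AND TERMINOLOGY

Let $(N,A)$ be a finite directed network. Paths and connectivity disregard the directions of the arcs. A *tree* $(T,B)$ is a connected subgraph without cycles. It need not span $N$, and it may consist of one node. Write $(a)^+=\max\{0,a\}$, let $\|\cdot\|$ denote the Euclidean norm, and put $0\cdot(\pm\infty)=0$.

Each arc $(i,j)$ has a real *multiplier* $M_{ij}$. For a *flow* $x\in\mathbb R^A$ and a *potential* $t\in\mathbb R^N$, define

$$e_i(x)=\sum_{(j,i)\in A}M_{ji}x_{ji}-\sum_{(i,j)\in A}x_{ij},\qquad \Delta_{ij}(t)=t_i-M_{ij}t_j .$$

The number $e_i(x)$ is the *imbalance* at node $i$. An arc is *tight* for $t$ if $\Delta_{ij}(t)=0$. Comparing the coefficients of each $x_{ij}$ gives

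$$\sum_{(i,j)\in A}\Delta_{ij}(t)\,x_{ij}=-\sum_{i\in N}t_i\,e_i(x). \tag{1}$$

## III. FLOW WITH GAINS

Let bounds $d_{ij}\leqslant k_{ij}$ be given, where $d_{ij}=-\infty$ and $k_{ij}=+\infty$ are permitted. The multipliers may have either sign. A *feasible circulation* is a solution of

$$e_i(x)=0\qquad i\in N, \tag{2}$$

$$d_{ij}\leqslant x_{ij}\leqslant k_{ij}\qquad (i,j)\in A. \tag{3}$$

**Theorem 1** (Hassin [2, Theorem 1]). The system (2), (3) is solvable if and only if

$$\sum_{(i,j)\in A}(t_i-M_{ij}t_j)^+k_{ij}\;\geqslant\sum_{(i,j)\in A}(M_{ij}t_j-t_i)^+d_{ij} \tag{4}$$

whenever $(T,B)$ is a tree and $t$ is a potential with $t_i=0$ for $i\in N-T$ and $t_i=M_{ij}t_j$ for $(i,j)\in B$.

**Proof:** Let $h(t)$ be the left side of (4) minus the right side. Arc $(i,j)$ contributes $\Delta_{ij}(t)k_{ij}$ to $h(t)$ if $\Delta_{ij}(t)>0$, contributes $\Delta_{ij}(t)d_{ij}$ if $\Delta_{ij}(t)<0$, and contributes zero if it is tight.

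(a) *Necessity.* If $x$ satisfies (3), then $h(t)\geqslant\sum\Delta_{ij}(t)x_{ij}$. If it also satisfies (2), this sum is zero by (1).

(b) *Sufficiency.* Suppose that (2), (3) has no solution. Choose a flow $y$ that minimizes $\|e(y)\|^2$ subject to (3). (For finite bounds it exists by compactness; for infinite bounds see the Remark below.) Put $u=e(y)$, and fix a node $r$ with $u_r\neq0$.

The partial derivative of $\|e(x)\|^2$ with respect to $x_{ij}$ at $y$ is $-2\Delta_{ij}(u)$. By the choice of $y$, the potential $t=u$ therefore solves the system

$$\Delta_{ij}(t)\leqslant0\ \text{ if } y_{ij}<k_{ij},\qquad \Delta_{ij}(t)\geqslant0\ \text{ if } y_{ij}>d_{ij}\qquad (i,j)\in A, \tag{5}$$

$$t_r=u_r,\qquad t_iu_i\geqslant0\qquad i\in N. \tag{6}$$

Every solution $t$ of (5), (6) violates (4). Indeed, (5) says that $y_{ij}=k_{ij}$ when $\Delta_{ij}(t)>0$ and that $y_{ij}=d_{ij}$ when $\Delta_{ij}(t)<0$. Hence, by (1) and (6),

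$$h(t)=\sum_{(i,j)\in A}\Delta_{ij}(t)\,y_{ij}=-\sum_{i\in N}t_iu_i\leqslant-u_r^2<0 .$$

The solutions of (5), (6) form a nonempty closed set, so we may choose one, $t$, of least norm. Let $T$ be the node set of the component containing $r$ in the graph of arcs tight for $t$, and let $(T,B)$ be a spanning tree of this component. It remains to show that $t$ vanishes outside $T$.

Multiply $t_i$ by $1-\varepsilon$ for all $i\in N-T$, where $0<\varepsilon<1$. This preserves (6), since $r\in T$. For small $\varepsilon$ it also preserves (5):

- If both ends of $(i,j)$ are in $T$, then $\Delta_{ij}$ is unchanged.
- If neither end is in $T$, then $\Delta_{ij}$ is multiplied by $1-\varepsilon$.
- If exactly one end is in $T$, then the arc is not tight, so $\Delta_{ij}$ keeps its sign.

Unless $t$ vanishes outside $T$, we have found a solution of smaller norm, which is impossible. ∎

**Remark.** To cover infinite bounds, we check that $\|e(x)\|^2$ attains its minimum on every nonempty set $X$ defined by finitely many linear equations and weak linear inequalities. Use induction on the number of inequalities. By orthogonal projection, there is a minimizer $z$ subject to the equations alone. If $z\in X$, we are done. Otherwise, for any $x\in X$, the last point of $X$ on the segment from $x$ to $z$ satisfies one of the inequalities with equality, and by convexity it is at least as good as $x$. Thus it suffices to minimize over the finitely many nonempty sets obtained by turning one inequality into an equation. The induction hypothesis applies to each of them.

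**Example.** Take a triangle with $M_{12}=2$, $M_{23}=M_{31}=1$, and

$$3\leqslant x_{12}\leqslant4,\qquad 4\leqslant x_{23}\leqslant7,\qquad 0\leqslant x_{31}\leqslant1 .$$

The flow of least imbalance is $(y_{12},y_{23},y_{31})=(3,4,1)$. It gives $u=(-2,2,3)$, for which no arc is tight. With $r=2$, the system (5), (6) reduces to $t_1\leqslant0$ and $2=t_2\leqslant t_3$. Its shortest solution is $(0,2,2)$, carried by the tree with the single arc $(2,3)$, and (4) becomes the false inequality $2\geqslant12$. Merely setting $u$ to zero outside its tight component $\{2\}$ would not have worked: for $(0,2,0)$, condition (4) reads $14\geqslant12$.

## IV. TWO-COMMODITY CIRCULATIONS

From now on all multipliers equal one. In this model we seek flows $x,x'$ with $e(x)=e(x')=0$ such that, on every arc,

$$d\leqslant x\leqslant k,\qquad d'\leqslant x'\leqslant k',\qquad d''\leqslant x+x'\leqslant k''. \tag{7}$$

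Arc subscripts are omitted when a single arc is under discussion. The bounds are finite and are normalized as in [2, (11)]:

$$k+k'\geqslant k''\geqslant\max\{k+d',\,k'+d\},\qquad \min\{k+d',\,k'+d\}\geqslant d''\geqslant d+d'. \tag{8}$$

Write $\mathbf k=(k,k',k'')$ and $\mathbf d=(d,d',d'')$. For any triple $\mathbf c=(c,c',c'')$, put

$$g(\mathbf c;p,p')=(\min\{p,p'\})^+c''+(p'-(p)^+)^+c'+(p-(p')^+)^+c .$$

**Theorem 2** (Hassin [2, Theorem 2]). For finite bounds satisfying (8), a feasible pair of circulations exists if and only if all nonnegative integer potentials $t,t'$ satisfy

$$\sum_{(i,j)\in A}g(\mathbf k_{ij};\,t_i-t_j,\,t'_i-t'_j)\;\geqslant\sum_{(i,j)\in A}g(\mathbf d_{ij};\,t_j-t_i,\,t'_j-t'_i). \tag{9}$$

This is condition (12) of [2]. The coefficients of the six bounds of an arc are its multiplicities in the multisets denoted there by $B'',B',B,C'',C',C$.

**Proof:** On a single arc, for all real $p,p'$,

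$$\max\{px+p'x' : (x,x')\text{ satisfies (7)}\}=g(\mathbf k;p,p')-g(\mathbf d;-p,-p'). \tag{10}$$

To check this, we may interchange the commodities, or negate $p,p',x,x'$ while replacing $(\mathbf d,\mathbf k)$ by $(-\mathbf k,-\mathbf d)$. Both operations preserve (8) and (10), so assume $p\geqslant|p'|$. If $p'\geqslant0$, the right side is $p'k''+(p-p')k$. If $p'<0$, it is $pk+p'd'$. These are upper bounds by (7). They are attained at $(k,k''-k)$ and $(k,d')$, respectively, and both points satisfy (7) because of (8).

Let $h(t,t')$ be the left side of (9) minus the right side, and let $X$ be the set of pairs of flows satisfying (7). By (10) and (1),

$$h(t,t')=\max_{(x,x')\in X}\,[-t\cdot e(x)-t'\cdot e(x')].$$

(a) *Necessity.* A feasible pair makes the bracket zero, so $h\geqslant0$.

(b) *Sufficiency.* Suppose that there is no feasible pair. Minimize $\|e(x)\|^2+\|e(x')\|^2$ over the nonempty compact convex set $X$, and let $u,u'$ be the imbalances at a minimizer. Differentiating along the segment from the minimizer to any $(x,x')\in X$ gives

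$$u\cdot e(x)+u'\cdot e(x')\geqslant\|u\|^2+\|u'\|^2>0. \tag{11}$$

Thus $h(u,u')<0$. By continuity, $h$ is also negative at some rational pair. Clearing denominators and adding a large integer to all coordinates produces nonnegative integer potentials that violate (9). ∎

**Example.** Take two nodes, with $\mathbf d_{12}=(0,0,0)$, $\mathbf k_{12}=(2,2,2)$, $\mathbf d_{21}=(1,1,3)$, and $\mathbf k_{21}=(2,2,4)$. The least imbalances are $u=u'=(1/2,-1/2)$. A shift gives $t=t'=(1,0)$, for which (9) demands $2\geqslant3$.

## V. FLOW WITH SET CONSTRAINTS

Let $\mathcal S$ be a family of disjoint nonempty sets of arcs, with bounds $d_S\leqslant k_S$, where $d_S=-\infty$ and $k_S=+\infty$ are permitted. An unconstrained arc is counted as a singleton with bounds $-\infty$ and $+\infty$, so that $\mathcal S$ partitions $A$. We seek a flow with $e(x)=0$ and

$$d_S\leqslant x(S)\leqslant k_S\qquad S\in\mathcal S, \tag{12}$$

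where $x(S)$ is the total flow on the arcs of $S$. Call a potential $t$ *admissible* if, for each $S\in\mathcal S$, the difference $t_i-t_j$ has the same value $t_S$ on all arcs $(i,j)\in S$. (The theorem on submodular bounds that [2] quotes without proof is not treated here.)

**Theorem 3** (Hassin [2, Theorem 4]). A circulation satisfying (12) exists if and only if every admissible nonnegative integer potential $t$ satisfies

$$\sum_{S\in\mathcal S}(t_S)^+k_S\geqslant\sum_{S\in\mathcal S}(-t_S)^+d_S. \tag{13}$$

**Proof:** Let $X$ be the set of flows satisfying (12). For admissible $t$, let $h(t)$ be the left side of (13) minus the right side. The sets are disjoint, so the totals $x(S)$ range independently over their intervals. By (1),

$$h(t)=\sup_{x\in X}\sum_{S\in\mathcal S}t_S\,x(S)=\sup_{x\in X}\,[-t\cdot e(x)].$$

(a) *Necessity.* A feasible circulation makes the bracket zero, so $h\geqslant0$.

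(b) *Sufficiency.* Suppose that there is no feasible circulation. By the Remark in Sec. III, $\|e(x)\|^2$ has a minimizer on $X$. Let $u\neq0$ be its imbalance. As in (11),

$$\sum_{(i,j)\in A}(u_i-u_j)x_{ij}=-u\cdot e(x)\leqslant-\|u\|^2\qquad x\in X.$$

Any amount of flow can be transferred between two arcs of the same set without leaving $X$. Since the sum is bounded above, the two arcs must have equal coefficients. Hence $u$ is admissible and $h(u)<0$.

Admissibility, together with the conditions $t_S=0$ for those $S$ with $u_S=0$, is a homogeneous linear system with integer coefficients. It therefore has rational solutions $t$ arbitrarily close to $u$. For $t$ close enough, every $t_S$ has the sign of $u_S$, so $h(t)$ involves the same finite bounds as $h(u)$ and is still negative. Clearing denominators and adding a large integer to all coordinates completes the proof. ∎

**Example.** For the triangle of [2] with $x_{31}\leqslant1$ and $x_{12}+x_{23}\geqslant3$, the flow of least imbalance has $x_{31}=1$ and $x_{12}=x_{23}=3/2$. Thus $u=(-1/2,0,1/2)$. Doubling and adding one recovers Hassin's certificate $t=(0,1,2)$.
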